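\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{appli}[thm]{Application}
\newtheorem{asum}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\hY}{\widehat{Y}}

\begin{document}

\title[Existence of optimal controls with partial information]{Existence and Non-Existence of Optimal Drift Controls for Markov Regime-Switching Forward-Backward Systems with Jumps and Partial Information}
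\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 49J55, 60H10, 91G80}
\keywords{existence of optimal controls, partial information, recursive utility, regime switching, non-concave Hamiltonian.}

\begin{abstract}
We ask when a non-concave stochastic control problem with partial information has a solution on the given probability space, without randomization. The state is a possibly degenerate Markov regime-switching jump-diffusion whose random coefficients have bounded Lipschitz derivatives. The control lies in a compact convex set, enters the drift linearly and earns a strongly concave running reward. No concavity in the state is assumed. A deterministic continuous path, the forcing, is added to the cumulative control and reward. For Wiener-almost every forcing, and for a generic one, we prove that there is a unique optimal control and that all maximizing sequences converge to it. This holds for expected utility under an \emph{arbitrary} subfiltration. It also holds for nonlinear recursive utilities satisfying a strict comparison condition, provided all sources of noise are seen with a common lag. That proviso cannot be dropped: if the regime is reported later than the Brownian motion, by however little, there is a scalar recursive problem with no optimal control for any initial state and any forcing. Applications are given to partially observed systems and to the solvability of the equations of the maximum principle.
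\end{abstract}

\maketitle

\section{Introduction}

Stochastic maximum principles are available for a wide range of models with jumps and regime switching; see, e.g., \cite{OS09,ZES12}. Menoukeu-Pamen \cite{MP} treats forward-backward systems, which include the recursive utilities of \cite{DE92}, with a controller who knows only a subfiltration $\cE_t\subset\cF_t$. A main aim of that paper is to dispense with the concavity of the Hamiltonian. Without concavity, its maximum principles describe the critical points of the performance functional. They lead to a solution only if the supremum is known to be attained, and both applications in \cite[Section 5]{MP} take this as a hypothesis.

On a given probability space, existence is classical for linear dynamics and concave criteria \cite[Chapter 2]{YZ99}. For other problems the usual method is compactness in law. It produces a control on a larger space, which may use randomness that the controller does not have. This is the case for the wide-sense controls of Fleming and Pardoux \cite{FP82} (see also \cite{ENJ88}), and Bene\v{s}, Karatzas and Rishel \cite{BKR91} showed that an optimal control adapted to the observations need not exist. Existence on an auxiliary space for recursive costs is proved in \cite{BLRT10}. Chau and R\'asonyi \cite{CR17} solve non-concave investment problems with randomized strategies, and ask in their Remark 4.8 when the randomization can be removed. The obstruction is related to Tsirelson's equation \cite{Ts75,Yor92}, whose role in control is studied in \cite{CoRo23}.

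The closest positive result known to us is due to Cardaliaguet and Souganidis \cite{CS22}. They construct optimal trajectories for a non-convex problem with random coefficients, under full information, for additive noise and an isotropic quadratic Hamiltonian. They use a continuity equation on the finite-dimensional state space, and a general subfiltration offers no such state. Variational principles such as Stegall's \cite{St78} give existence after a generic linear perturbation of the criterion. In stochastic control, however, that perturbation is an adapted random process, as complicated as the control being sought.

This paper shows that a \emph{deterministic} perturbation is enough. We consider controls that act linearly on the drift and have a strongly concave running reward, and add a continuous path $\theta$, known in advance, to the cumulative control and reward. Theorem \ref{main} gives existence, uniqueness and convergence of maximizing sequences for almost every $\theta$, with an estimate that does not depend on the subfiltration. For expected utility nothing is assumed about the subfiltration. For nonlinear recursive utility it must be a lagged version of the full filtration, such as the delayed information $\cF_{(t-\delta)^+}$ of \cite{MP}. This difference between the two cases is real. Theorem \ref{delays} shows that unequal delays can destroy existence for every $\theta$, even for a concave generator. Theorem \ref{tsi} shows that exceptional forcings occur, and that perturbing the initial state cannot replace perturbing the forcing.

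The idea of the proof is as follows. Suppose that two nearly optimal controls separate, and stop when they are at distance $r$. If the forcing is perturbed by a Gaussian path of size $r$, the controller gains an amount of order $r^2$ by choosing, at that time, the continuation which better suits the perturbation. A Gaussian path made mostly of high frequencies is enough for this. But adding such a path hardly changes the Wiener measure, so the average gain is much smaller than $r^2$. The use of a fixed irregular path to restore well-posedness is borrowed from the theory of ordinary differential equations \cite{Da07,GG22}. Our summation over dyadic scales is in the spirit of \cite{CDL08}.

Section \ref{frame} sets out the control problem. The existence theorem is proved in Section \ref{exist} and the two non-existence theorems in Section \ref{nonexist}. Section \ref{app} contains applications.

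\section{Framework}\label{frame}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion and $\alpha$ a Markov chain on a finite set $\mathbb S$ with rates $\lambda_{ij}$. Let $N_i$, $i\in\mathbb S$, be Poisson random measures on $[0,T]\times\R_0$ with L\'evy measures $\nu_i$, where $\R_0=\R\setminus\{0\}$. All these are independent. We record the jumps of $N_{\alpha(t-)}$ and those of $\alpha$ in a single random measure $\mu$ with marks $e$ in the disjoint union of $\R_0$ and $\mathbb S$. Its compensator is $\nu(t,\mathrm de)\dd t$, where $\nu(t,\cdot)=\nu_{\alpha(t-)}$ on $\R_0$ and $\nu(t,\{j\})=\lambda_{\alpha(t-)j}1_{\{j\ne\alpha(t-)\}}$. The compensated measure is $\tmu$. Let $(\cF_t)$ be the augmented filtration generated by $\alpha(0)$, $B$ and $\mu$. It has the martingale representation property with respect to $B$ and $\tmu$ \cite[Section III.4]{JS03}, so Lipschitz backward equations are well posed.

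The information of the controller is a filtration $\cE_t\subset\cF_t$ containing the null sets. The set $\cA$ of admissible controls consists of the $\cE$-predictable processes with values in a nonempty compact convex set $U\subset\R^m$. It is a closed subset of $L^2(\mathrm dt\otimes P)$.

Let $\cC$ be the space of continuous paths $\theta=(\theta^1,\theta^0):[0,T]\to\R^m\times\R$ with $\theta(0)=0$, with the supremum norm. Let $\W$ be the Wiener measure on $\cC$. Given a \emph{forcing} $\theta\in\cC$, a control $u$ and a running reward $\ell$, define the \emph{input}
\begin{equation}\label{input}
\xi^u(t)=\theta(t)+\int_0^t\big(u(s),\ell(s,u(s))\big)\dd s .
\end{equation}
More generally, let $\cS$ be the space of continuous $\cF$-adapted processes $\xi=(\xi^1,\xi^0)$ with $\xi(0)=0$ whose supremum has all moments. For $\xi\in\cS$ the state $X=X^\xi\in\R^n$ solves
\begin{equation}\label{state}
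\begin{split}
\mathrm dX(t)={}&b(t,X(t))\dd t+\beta(t)\dd\xi^1(t)+\sigma(t,X(t))\dd B(t)\\
&+\int\gamma(t,X(t-),e)\,\tmu(\mathrm dt,\mathrm de),\qquad X(0)=x_0 .
\end{split}
\end{equation}
The functions $b,\sigma,\gamma$, and $f,g,h$ below, are $\cF$-predictable. The terminal reward $\varphi$ is $\cF_T$-measurable. In particular they may all depend on the regime. We call such a function \emph{regular} if it is $C^1$ in its space variables, and its value at the origin, its gradient and the Lipschitz constant of its gradient are bounded uniformly in $(t,\omega)$.

\begin{asum}\label{as1}
The reward $\ell(t,\omega,u)$ is $\cE$-predictable, bounded and uniformly Lipschitz in $u$. For some $\kappa>0$, the function $u\mapsto\ell(t,\omega,u)+\frac\kappa2|u|^2$ is concave on $U$.
\end{asum}

\begin{asum}\label{as2}
The functions $b,\sigma,\varphi$ are regular. So is $\gamma(\cdot,\cdot,e)$, with the three bounds at most $\bar\gamma(e)$, where $\bar\gamma$ and $\int\bar\gamma^2(e)\nu(t,\mathrm de)$ are bounded. The matrix process $\beta$ is c\`adl\`ag and $\cF$-adapted, and $|\beta(0)|$ and the total variation of $\beta$ have all moments.
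\end{asum}

The integral $\int\beta\dd\xi^1$ is defined by integration by parts. The choice $\beta(t)=\beta(\alpha(t))$ is allowed, whether or not $\alpha$ is observed. We consider two kinds of performance functional.

\medskip
\noindent\textbf{(A) Expected utility with arbitrary information.} Let $f$ be regular, and let $h$ be regular, bounded and $\R^d$-valued. If $h\not\equiv0$, assume that $f$ and $\varphi$ are bounded. Put $\cJ(\xi)=E[\Phi(\xi)]$, where
\begin{equation}\label{caseA}
\begin{split}
\Phi(\xi)&=\Lambda^\xi\Big(\varphi(X(T))+\int_0^Tf(t,X(t))\dd t+\xi^0(T)\Big),\\
\Lambda^\xi&=\exp\Big(\int_0^Th(t,X(t))\cdot\mathrm dB(t)-\frac12\int_0^T|h(t,X(t))|^2\dd t\Big).
\end{split}
\end{equation}
The usual additive criterion is the case $h\equiv0$. The density $\Lambda^\xi$ serves to model observations that depend on the state.

\medskip
\noindent\textbf{(B) Recursive utility with lagged information.} Assume that $\cE_t=\cF_{\vartheta(t)}$, where the $\vartheta(t)\le t$ are $\cF$-stopping times, nondecreasing in $t$. This covers full information, delayed information, and full reports received at deterministic or random times. Put $\cJ(\xi)=E[Y(0)]$, where
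\begin{equation}\label{caseB}
\begin{split}
\mathrm dY(t)={}&-g\big(t,X(t),Y(t),Z(t),K^\varpi(t)\big)\dd t-\mathrm d\xi^0(t)+Z(t)\cdot\mathrm dB(t)\\
&+\int K(t,e)\,\tmu(\mathrm dt,\mathrm de),\qquad Y(T)=\varphi(X(T)).
\end{split}
\end{equation}
Here $K^\varpi(t)=\int K(t,e)\varpi(t,e)\nu(t,\mathrm de)$, for a predictable vector-valued weight with $|\varpi|\le\bar\gamma$. The generator $g(t,x,y,z,k)$ is regular and satisfies the strict comparison condition
\begin{equation}\label{comp}
g_k\cdot\varpi(t,e)\ge-1+c\quad\text{for some constant }c>0 .
\end{equation}

\medskip
In both cases we write $J(\theta,u)=\cJ(\xi^u)$. We look for $\widehat u\in\cA$ such that
\begin{equation}\label{prob}
J(\theta,\widehat u)=V(\theta):=\sup_{u\in\cA}J(\theta,u).
\end{equation}

\begin{rem}\label{theta0}
In case (A), and in case (B) when $g$ does not depend on $y$, the component $\theta^0$ only adds the constant $\theta^0(T)$ to $J$. It can then be ignored.
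\end{rem}

\begin{rem}
No concavity is required of $\varphi$, $f$ or $g$, and $\sigma$, $\gamma$, $\beta$ may be degenerate. Unlike in \cite{MP}, the control does not appear directly in $\sigma$ or $\gamma$. These may depend on its time integral, taken as a component of $X$; see Application \ref{portfolio}.
\end{rem}

\section{Existence of optimal controls for almost every forcing}\label{exist}

A control $u\in\cA$ is \emph{$\eps$-optimal} at $\theta$ if $J(\theta,u)>V(\theta)-\eps$. Put
\[
\cD(\theta,\eps)=\sup\Big\{E\int_0^T|u(t)-u'(t)|^2\dd t:\ u,u'\text{ are $\eps$-optimal at }\theta\Big\}.
\]
Let $\cG$ be the set of $\theta\in\cC$ for which \eqref{prob} has a unique solution and every maximizing sequence converges to it in $L^2(\mathrm dt\otimes P)$. Throughout, $C$ denotes constants depending only on $T$, $U$, the dimensions and the bounds in Section \ref{frame}. They do not depend on $\cE$, $x_0$ or $\theta$.

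\begin{thm}[Existence and uniqueness]\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, and consider case \textup{(A)} or case \textup{(B)}. For all $\bar\theta\in\cC$, $a\in(0,1]$ and $\eps\in(0,\frac12]$,
\begin{equation}\label{rate}
\int_\cC\cD(\bar\theta+aw,\eps)\,\W(\mathrm dw)\le C\,a^{-1/2}\big(\log(1/\eps)\big)^{-1/16}.
\end{equation}
Moreover, $\bar\theta+aw\in\cG$ for $\W$-almost every $w$, and $\cG$ is a dense $G_\delta$ subset of $\cC$.
\end{thm}

We make no claim that the rate in \eqref{rate} is optimal. The proof occupies the rest of the section.

\subsection{Variational estimates}

We write $\|\cdot\|_q$ for the norm of $L^q(P)$, and $\|\eta\|=\|\sup_t|\eta(t)|\,\|_{32}$ for $\eta\in\cS$. For a deterministic path this is the supremum norm. The forcing is fixed in this subsection. In case (A) we take $\theta^0=0$, as Remark \ref{theta0} permits.

We recall the standard a priori estimate for backward equations. Let $S$ be a stopping time, and let $(y,z,k)$ be a square integrable solution on $[0,S]$ with terminal value $\psi$. Put $|k|_\nu^2=\int k^2\nu(t,\mathrm de)$, and suppose that the drift is bounded in modulus by $C(|y|+|z|+|k|_\nu)+F$. With $\Xi=|\psi|+\int_0^SF\dd t$, one has for every stopping time $S'\le S$
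\begin{equation}\label{L2}
|y(S')|^2+E\Big[\int_{S'}^S(|z|^2+|k|_\nu^2)\dd t\,\Big|\,\cF_{S'}\Big]\le C\,E[\Xi^2\,|\,\cF_{S'}].
\end{equation}
By the inequalities of Doob and Garsia--Neveu \cite[Chapter VI]{DM82}, this implies
\begin{equation}\label{Lq}
\Big\|\sup_{t\le S}|y(t)|\Big\|_q+\Big\|\Big(\int_0^S(|z|^2+|k|_\nu^2)\dd t\Big)^{1/2}\Big\|_q\le C\|\Xi\|_q,\qquad q=4,8.
\end{equation}

In case (B) we work with $\hY^\xi=Y+\xi^0$. It solves the equation with terminal value $\varphi(X(T))+\xi^0(T)$ and generator $g(t,X(t),y-\xi^0(t),z,k)$, which we call the \emph{generator along $\xi$}. As in \cite{MP}, a control $u$ has the forward adjoint process
\begin{equation}\label{adjA}
\mathrm dA(t)=A(t-)\Big(g_y\dd t+g_z\cdot\mathrm dB(t)+\int g_k\cdot\varpi(t,e)\,\tmu(\mathrm dt,\mathrm de)\Big),\qquad A(0)=1,
\end{equation}
with derivatives evaluated along $\xi^u$. By \eqref{comp}, $A$ is positive and all moments of $\sup_tA(t)$ and $\sup_tA(t)^{-1}$ are bounded. This remains true if the derivatives are replaced by their averages along a segment.

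Call a map $\Psi:\cS\to L^8(P)$ \emph{expandable} if for each $u\in\cA$ there is a linear map $\Psi'_u:\cS\to L^2(P)$ such that, for all $\eta\in\cS$,
\begin{equation}\label{exp}
\|\Psi(\xi^u+\eta)-\Psi(\xi^u)\|_8\le C\|\eta\|,\qquad
\|\Psi(\xi^u+\eta)-\Psi(\xi^u)-\Psi'_u\eta\|_2\le C\|\eta\|^2 .
\end{equation}
By scaling, $\|\Psi'_u\eta\|_2\le C\|\eta\|$.

\begin{lem}\label{taylor}
The map $\Phi$ is expandable in case \textup{(A)}. In case \textup{(B)}, so is $\xi\mapsto\hY^\xi(S)$, uniformly over $\cF$-stopping times $S\le T$. In both cases $\cJ$ is expandable. For each $u\in\cA$ there is a random variable $A_*>0$ with $E[A_*^{-1}]\le C$ such that
\begin{equation}\label{pos}
\cJ'_u\Big(0,\int_0^\cdot\chi\dd t\Big)\ge E\Big[A_*\int_0^T\chi\dd t\Big]\quad\text{for all bounded predictable }\chi\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Write $\delta$ for the increment of a quantity from $\xi^u$ to $\xi^u+\eta$. By H\"older's inequality, the supremum of $\int\beta\dd\eta^1$ has $L^{16}$ norm at most $C\|\eta\|$. The usual estimates for Lipschitz equations give the same bound for $\delta X$. Let $x^\eta$ solve
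\begin{equation}\label{linx}
\mathrm dx^\eta=b_xx^\eta\dd t+\beta\dd\eta^1+\sigma_xx^\eta\dd B+\int\gamma_xx^\eta(t-)\,\tmu(\mathrm dt,\mathrm de),\qquad x^\eta(0)=0 .
\end{equation}
The remainder $\delta X-x^\eta$ solves this equation without the term $\beta\dd\eta^1$, but with sources bounded by $C|\delta X|^2$, and by $C\bar\gamma|\delta X(t-)|^2$ in the jump term. Its supremum therefore has $L^4$ norm at most $C\|\eta\|^2$.

\emph{Case} (A). Write $\Phi=\Lambda R$. By the preceding bounds, the increments of $R$ and of $\log\Lambda$ are at most $C\|\eta\|$ in $L^{16}$. They differ from their linear parts by at most $C\|\eta\|^2$ in $L^4$. All moments of $\Lambda^\xi$ are bounded uniformly in $\xi$, and
\[
|e^s-1|\le|s|(1+e^s),\qquad|e^s-1-s|\le s^2(1+e^s).
\]
Hence $\Lambda$ is expandable. Either $R(\xi^u)$ is bounded or $\Lambda\equiv1$, so \eqref{exp} for $\Phi$ follows from $\delta\Phi=R\,\delta\Lambda+(\Lambda+\delta\Lambda)\,\delta R$. Inequality \eqref{pos} holds with $A_*=\Lambda^{\xi^u}$.

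\emph{Case} (B). Let $\hY=\hY^{\xi^u}$. For a stopping time $S$ and $\psi\in L^8(\cF_S)$, let $Y^{\eta,\psi}$ solve the equation on $[0,S]$ with the generator along $\xi^u+\eta$ and terminal value $\hY(S)+\psi$. By \eqref{Lq}, the difference of the two solutions is at most $C(\|\psi\|_q+\|\eta\|)$ in the norms appearing there. Let $y^{\eta,\psi}$ solve the linear equation with terminal value $\psi$ and generator
\[
g_x\cdot x^\eta+g_y(y-\eta^0)+g_z\cdot z+g_k\cdot k^\varpi .
\]
Then $Y^{\eta,\psi}-\hY-y^{\eta,\psi}$ solves a linear equation with zero terminal value and a source bounded by
\[
C\big(|\delta X-x^\eta|+|\delta X|^2+|\eta^0|^2+|\delta\hY|^2+|\delta Z|^2+|\delta K|_\nu^2\big),
\]
where $(\delta\hY,\delta Z,\delta K)$ is the difference just estimated. So \eqref{L2} gives, for stopping times $S'\le S$,
\begin{equation}\label{bexp}
\|Y^{\eta,\psi}(S')-\hY(S')-y^{\eta,\psi}(S')\|_2\le C(\|\psi\|_4+\|\eta\|)^2 .
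\end{equation}
Take $S=T$ and $\psi=\delta\varphi(X(T))+\eta^0(T)$. Replacing $\psi$ by its linear part changes $y^{\eta,\psi}(S')$ by at most $C\|\eta\|^2$ in $L^2$. This proves expandability. Solving the linear equation, we find for $\eta$ with bounded derivative
\begin{equation}\label{deriv}
\cJ'_u\eta=E\Big[A(T)\varphi_x\cdot x^\eta(T)+\int_0^TA\,\big(g_x\cdot x^\eta+\dot\eta^0\big)\dd t\Big].
\end{equation}
Thus \eqref{pos} holds with $A_*=\inf_tA(t)$.
\end{proof}

Together with Remark \ref{theta0}, the lemma shows that for all forcings and controls
\begin{equation}\label{lip}
|J(\theta,u)-J(\theta',u')|\le C\|\theta-\theta'\|+C\Big\|\int_0^T|u-u'|\dd t\Big\|_{32}.
\end{equation}
In particular $V$ is Lipschitz on $\cC$, and $J(\theta,\cdot)$ is continuous on $\cA$.

The next lemma evaluates a choice between two continuations. It is the only place where the lag structure in (B) is used.

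\begin{lem}\label{switch}
Let $\tau$ be an $\cE$-stopping time with finitely many values, and let $u\in\cA$. There are an expandable map $\Theta:\cS\to L^8(\cE_\tau)$ and a random variable $A^\circ>0$ with $\|A^\circ\|_2\le C$ which have the following properties.
\begin{enumerate}
\item Let $k\in\cC$ vanish on $[0,t]$, and let $F$ be bounded and $\cE_t\cap\cE_\tau$-measurable. Then $\Theta'_v(Fk)=F\,\Theta'_vk$ for every $v\in\cA$.
\item Let $\xi,\widetilde\xi\in\cS$ agree on $[0,\tau]$ and let $G\in\cE_\tau$. Put $\xi^G=1_G\widetilde\xi+1_{G^c}\xi$ and $D=\Theta(\widetilde\xi)-\Theta(\xi)$. Then
\begin{gather}
\cJ(\xi^G)-\cJ(\xi)=E[\widetilde A\,1_GD]\quad\text{for some $\widetilde A>0$ with }E[\widetilde A^{-1}]\le C,\label{sw1}\\
\big|\cJ(\xi^G)-\cJ(\xi)-E[A^\circ1_GD]\big|\le C\big(\|D\|_4^2+\|\xi-\xi^u\|^2\big).\label{sw2}
\end{gather}
\end{enumerate}
\end{lem}

\begin{proof}
In case (A) put $\Theta(\xi)=E[\Phi(\xi)|\cE_\tau]$ and $A^\circ=1$. In case (B), by considering each value of $\tau$ separately, we see that $S=\vartheta(\tau)$ is an $\cF$-stopping time with $S\le\tau$ and $\cF_S=\cE_\tau$. Put $\Theta(\xi)=\hY^\xi(S)$ and $A^\circ=A(S)$. In both cases $\Theta$ is expandable by Lemma \ref{taylor}.

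Suppose that $\xi$ and $\widetilde\xi$ agree up to an $\cF$-stopping time $S'$ and that $G\in\cF_{S'}$. Uniqueness for \eqref{state} gives $X^{\xi^G}=1_GX^{\widetilde\xi}+1_{G^c}X^\xi$, and the same identity follows for $\Phi$. If also $G\in\cE_\tau$, then
\begin{equation}\label{local}
\Theta(\xi^G)=1_G\Theta(\widetilde\xi)+1_{G^c}\Theta(\xi).
\end{equation}
In case (A) this is immediate. In case (B) it follows from uniqueness for the backward equation on $[S,T]$, because $G\in\cF_S$.

Apply \eqref{local} with $S'=t$, $\xi=\xi^v$ and $\widetilde\xi=\xi^v+sk$, and differentiate at $s=0$. This gives (1) for indicators. The general case follows by linearity and uniform approximation.

In case (A), \eqref{local} gives (2) with $\widetilde A=1$ and no error. In case (B), the generators along $\xi^G$ and $\xi$ agree on $[0,S]$, and the values at $S$ differ by $1_GD$. Linearizing the difference with averaged derivatives gives \eqref{sw1}. For \eqref{sw2}, apply \eqref{bexp} at time $0$ with $\eta=\xi-\xi^u$, first with $\psi=\Theta(\xi)-\Theta(\xi^u)$ and then with $\psi+1_GD$. Here $\|\psi\|_4\le C\|\eta\|$, and the expectations of the two linear solutions at time $0$ differ by $E[A(S)1_GD]$.
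\end{proof}

\subsection{The gain from a Gaussian perturbation}

Let $M$ be a power of $2$, and let $\Pi_M$ denote linear interpolation on the grid of mesh $T/M$. On absolutely continuous paths it is an orthogonal projection for the scalar product $\langle k,k'\rangle=\int_0^T\dot k\cdot\dot k'\dd t$, whose norm we denote by $|\cdot|_H$. Put
\[
Q=(I-\Pi_M)+M^{-1/4}\Pi_M,\qquad\Gamma_\rho(\theta)=\int V(\theta+\rho Qw)\,\W(\mathrm dw)-V(\theta).
\]
The path $w-\Pi_Mw$ consists of $M$ Brownian bridges of length $T/M$. Hence
\begin{equation}\label{small}
\int\|w-\Pi_Mw\|^4\,\W(\mathrm dw)\le CM^{-1},\qquad\int\|Qw\|^2\,\W(\mathrm dw)\le CM^{-1/2}.
\end{equation}

\begin{lem}\label{average}
For all $\bar\theta\in\cC$ and $a,\rho>0$,
\[
\int\Gamma_\rho(\bar\theta+aw)\,\W(\mathrm dw)\le Ca^{-1}M^{-1/4}\rho^2 .
\]
\end{lem}

\begin{proof}
Let $w,w'$ be independent with law $\W$. Since $\Pi_Mw$ and $w-\Pi_Mw$ are independent centered Gaussian paths, $aw+\rho Qw'$ has the law of
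\[
\sqrt{a^2+\rho^2}\,(w-\Pi_Mw)+\sqrt{a^2+\rho^2M^{-1/2}}\;\Pi_Mw .
\]
The distance of this path from $aw$ is at most $\frac{\rho^2}{2a}\big(\|w-\Pi_Mw\|+M^{-1/2}\|w\|\big)$. Now use \eqref{small} and the Lipschitz continuity of $V$.
\end{proof}

We next bound $\Gamma_\rho$ from below. A process is a \emph{step process} if, for some dyadic grid $(t_i)$ of $[0,T]$, it is constant on each $(t_i,t_{i+1}]$ with an $\cE_{t_i}$-measurable value. For two controls $u,u'$ and $r>0$, put $\Delta=u'-u$ and
\begin{equation}\label{dist}
\mathsf d(t)=\Big(\int_0^t|\Delta|^2\dd s\Big)^{1/2}+M\int_0^t|\Delta|\dd s,\qquad
\tau_r=\sup\{t\le T:\mathsf d(t)\le r\}.
\end{equation}

\begin{prop}\label{key}
There are constants $C_1$ and $C$ with the following property. Suppose that $\ell$, $u$ and $u'$ are step processes, and that $u,u'$ are $\eps$-optimal at $\theta$, where $\eps\le1$. Let $A_*$ be associated with $u$ by Lemma \ref{taylor}. Then for all $M$ and $r>0$,
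\begin{equation}\label{keyineq}
\frac\kappa8\,E\Big[A_*\int_0^{\tau_r}|\Delta|^2\dd t\Big]\le\Gamma_{2C_1r}(\theta)+C\big(\eps^{1/8}+r^2M^{-1/2}\big).
\end{equation}
\end{prop}

\begin{proof}
In case (A) the statement does not depend on $\theta^0$, which we take to be zero. Let $(t_i)$ be a dyadic grid with $M'\ge M$ cells on which $\ell,u,u'$ are step processes. Let $\tau$ be the largest grid point not exceeding $\tau_r$. It is an $\cE$-stopping time, because $\{\tau>t_i\}=\{\mathsf d(t_{i+1})\le r\}\in\cE_{t_i}$. Take $\Theta$ and $A^\circ$ from Lemma \ref{switch}.

Let $v$ be the control equal to $u$ up to $\tau$ and to $u'$ afterwards, and put
\[
\eta(t)=\int_0^{t\wedge\tau}\big(\Delta,\ \ell(s,u')-\ell(s,u)\big)\dd s .
\]
Then $\xi^v+\eta=\xi^{u'}$. Also, $\xi^u+\eta$ is the input of the control equal to $u'$ up to $\tau$ and to $u$ afterwards. By \eqref{dist}, $\|\eta\|\le Cr/M$. Define
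\begin{gather*}
D(k)=\Theta(\xi^v+k)-\Theta(\xi^u+k),\qquad L=\Theta'_v-\Theta'_u,\\
\mathcal I=E\Big[A_*\int_0^\tau|\Delta|^2\dd t\Big],\qquad\mathsf e=\eps^{1/8}+r^2M^{-1/2}.
\end{gather*}
By \eqref{exp}, $\|D(0)\|_8+\|D(\eta)\|_8\le C$, and for $k\in\cS$
\begin{equation}\label{Dexp}
\|D(k)-D(0)\|_8\le C\|k\|,\qquad\|D(k)-D(0)-Lk\|_2\le C\|k\|^2 .
\end{equation}

\emph{Step 1: the two continuations have nearly the same value.} We claim that
\begin{equation}\label{Dsmall}
\|D(k)\|_4^2\le C(\mathsf e+\|k\|^2),\qquad k\in\cS .
\end{equation}
Switching from $u$ to $u'$ at time $\tau$ on the event $\{D(0)>0\}$ is admissible. Since $u$ is $\eps$-optimal, \eqref{sw1} gives $E[\widetilde AF]\le\eps$ for $F=D(0)^+$. Two applications of the Cauchy--Schwarz inequality yield
\[
E[F^{1/2}]\le C\eps^{1/2},\qquad E[F^4]\le E[F^{1/2}]^{1/2}E[F^{15/2}]^{1/2}\le C\eps^{1/4}.
\]
Switching from $u'$ to $u$ on $\{D(\eta)<0\}$ gives the same bound for $F=D(\eta)^-$. Since $|D(0)|\le D(0)^++D(\eta)^-+|D(\eta)-D(0)|$, the claim follows from \eqref{Dexp}.

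\emph{Step 2: strong concavity.} Let $\bar u$ equal $(u+u')/2$ up to $\tau$ and $u$ afterwards. Then
\[
\xi^{\bar u}=\xi^u+\tfrac12\eta+\Big(0,\int_0^\cdot\chi\dd t\Big),\qquad
\tfrac\kappa8|\Delta|^21_{[0,\tau]}\le\chi\le C|\Delta|1_{[0,\tau]} .
\]
In particular $\|\xi^{\bar u}-\xi^u\|\le Cr/M$. Lemma \ref{taylor} gives
\[
\eps\ge\cJ(\xi^{\bar u})-\cJ(\xi^u)\ge\tfrac12\cJ'_u\eta+\tfrac\kappa8\mathcal I-C\mathsf e ,
\]
and hence $\cJ(\xi^u+\eta)\le\cJ(\xi^u)-\frac\kappa4\mathcal I+C\mathsf e$. On the other hand, $\cJ(\xi^v+\eta)=J(\theta,u')\ge\cJ(\xi^u)-\eps$. Subtract these inequalities, and apply \eqref{sw2} to $\xi=\xi^u+\eta$, $\widetilde\xi=\xi^v+\eta$ and $G=\Omega$. With \eqref{Dexp} and \eqref{Dsmall} we obtain
\begin{equation}\label{step2}
E\big[A^\circ\big(D(0)+L\eta\big)\big]\ge\tfrac\kappa4\mathcal I-C\mathsf e .
\end{equation}

\emph{Step 3: from the random path $\eta$ to deterministic paths.} The space $H'=\Pi_{M'}\cC$ is finite-dimensional. So there is an $H'$-valued random variable $\mathsf p$ with $Lk=\langle\mathsf p,k\rangle$ for all deterministic $k\in H'$. The paths of $\eta$ lie in $H'$. Its slope on $(t_i,t_{i+1}]$ is $\cE_{t_i}$-measurable and vanishes on $\{\tau\le t_i\}$, so it is also $\cE_\tau$-measurable. Thus $\eta$ is a finite sum of terms $Fk$ as in Lemma \ref{switch}(1), and $L\eta=\langle\mathsf p,\eta\rangle$. The operator $Q$ is symmetric and invertible on $H'$. By \eqref{dist} and $|\dot\eta|\le C|\Delta|1_{[0,\tau]}$,
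\[
|Q^{-1}\eta|_H^2\le|\eta|_H^2+M^{1/2}|\Pi_M\eta|_H^2\le\int_0^T|\dot\eta|^2\dd t+\frac{M^{3/2}}T\Big(\int_0^T|\dot\eta|\dd t\Big)^2\le C_1^2r^2 .
\]
This defines $C_1$, and shows that $L\eta\le C_1r|Q\mathsf p|_H$.

Put $\rho=2C_1r$ and $k_w=\rho\,Q\Pi_{M'}w$. For fixed $\omega$, the variable $\langle\mathsf p,k_w\rangle$ is centered Gaussian under $\W$, with standard deviation $\rho|Q\mathsf p|_H$. If $\zeta$ is standard normal, $c\in\R$ and $s\ge0$, then
\[
E[(c+s\zeta)^+]\ge E[(c+s\zeta)1_{\{\zeta>0\}}]=\frac c2+\frac s{\sqrt{2\pi}} .
\]
Therefore, almost surely,
\begin{equation}\label{step3}
\int\big(D(0)+\langle\mathsf p,k_w\rangle\big)^+\,\W(\mathrm dw)\ge\tfrac12\big(D(0)+L\eta\big).
\end{equation}

\emph{Step 4: a competitor for the perturbed forcing.} Fix $w$ and consider the forcing $\theta+k_w$. Use $u$, and switch to $u'$ at time $\tau$ on the event $\{D(k_w)>0\}\in\cE_\tau$. By \eqref{sw2}, \eqref{Dsmall}, \eqref{Dexp} and Lemma \ref{taylor},
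\begin{align*}
V(\theta+k_w)&\ge\cJ(\xi^u+k_w)+E[A^\circ D(k_w)^+]-C(\mathsf e+\|k_w\|^2)\\
&\ge V(\theta)+\cJ'_uk_w+E\big[A^\circ\big(D(0)+\langle\mathsf p,k_w\rangle\big)^+\big]-C(\mathsf e+\|k_w\|^2).
\end{align*}
Integrate in $w$. The linear term has mean zero. Since $k_w=\rho\,\Pi_{M'}Qw$, we have $\|k_w\|\le\rho\|Qw\|$. Hence \eqref{small}, \eqref{step3} and \eqref{step2} give
\[
\int V(\theta+k_w)\,\W(\mathrm dw)-V(\theta)\ge\tfrac\kappa8\mathcal I-C\mathsf e .
\]
The constants do not depend on $M'$. As $M'\to\infty$, $k_w\to\rho Qw$ uniformly and $\tau\to\tau_r$. Dominated convergence gives \eqref{keyineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $M$, and put $j_*=\lceil2M^2T\rceil$ and $r_j=2^{-j}/M$. Suppose first that $\ell,u,u'$ are as in Proposition \ref{key}, and write $s_j=\tau_{r_j}$. On the event $O=\{\mathsf d(T)>1/M\}$ we have $\mathsf d(s_j)=r_j$ for $j\ge0$. So, by the Cauchy--Schwarz inequality,
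\[
\frac{r_j}2=\mathsf d(s_j)-\mathsf d(s_{j+1})\le\big(1+M\sqrt{s_j-s_{j+1}}\big)\Big(\int_{s_{j+1}}^{s_j}|\Delta|^2\dd t\Big)^{1/2}.
\]
At most $M^2T\le j_*/2$ indices satisfy $s_j-s_{j+1}>M^{-2}$. For all the others, $\int_0^{s_j}|\Delta|^2\dd t\ge r_j^2/16$. Thus
\[
\frac1{j_*}\sum_{j=0}^{j_*-1}r_j^{-2}\int_0^{s_j}|\Delta|^2\dd t\ge\frac1{32}\,1_O .
\]
Averaging \eqref{keyineq} over these scales gives $\frac\kappa{256}E[A_*1_O]\le\mathcal B(\theta)$, where
\[
\mathcal B(\theta)=\frac1{j_*}\sum_{j=0}^{j_*-1}r_j^{-2}\,\Gamma_{2C_1r_j}(\theta)+C\big(M^24^{j_*}\eps^{1/8}+M^{-1/2}\big).
\]
Since $P(O)^2\le E[A_*^{-1}]\,E[A_*1_O]$, we conclude that
\begin{equation}\label{pointwise}
\mathcal B(\theta)\ge0,\qquad E\int_0^T|u-u'|^2\dd t\le M^{-2}+C\,\mathcal B(\theta)^{1/2}.
\end{equation}

We now remove the step assumption. On each cell of a fine dyadic grid, replace $\ell$, $u$ and $u'$ by their averages over the preceding cell. On the first cell use their values at time $0$. The new controls are admissible and converge to $u,u'$ in $L^2$ as the mesh tends to zero. The new reward $\widetilde\ell$ satisfies Assumption \ref{as1} with the same constants, and $\int_0^T\sup_U|\widetilde\ell-\ell|\dd t\to0$ boundedly. By Lemma \ref{taylor}, the new functionals converge to $J$ uniformly in $(\theta,u)$. So the new controls are eventually $\eps$-optimal for the new problems, and \eqref{pointwise} passes to the limit. Therefore $\cD(\theta,\eps)\le M^{-2}+C\mathcal B(\theta)^{1/2}$ for every $\theta$.

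The function $\cD(\cdot,\eps)$ is lower semicontinuous, hence measurable. Jensen's inequality and Lemma \ref{average} give
\[
\int\cD(\bar\theta+aw,\eps)\,\W(\mathrm dw)\le C\big(a^{-1}M^{-1/4}+M^24^{j_*}\eps^{1/8}\big)^{1/2}.
\]
For small $\eps$, let $M$ be the largest power of $2$ with $M^34^{j_*}\eps^{1/8}\le1$. Then $M^2\ge C^{-1}\log(1/\eps)$, and \eqref{rate} follows. For the remaining $\eps$ it holds because $\cD$ is bounded.

Finally, $\cA$ is complete and $J(\theta,\cdot)$ is continuous, so $\cG=\{\theta:\cD(\theta,0+)=0\}$. By \eqref{rate}, $\bar\theta+aw\in\cG$ for almost every $w$. As $\W$ has full support, $\cG$ is dense. By \eqref{lip}, $\cD(\theta',\eps)\le\cD(\theta,\eps+C\|\theta-\theta'\|)$. Hence $\cD(\cdot,0+)$ is upper semicontinuous, and its zero set is a $G_\delta$.
\end{proof}

\section{Non-existence of optimal controls}\label{nonexist}

\subsection{Recursive utility with unequal delays}

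We show that cases (A) and (B) cannot be merged. Let $n=m=d=1$ and $\nu_i=0$. Let $\alpha$ be a two-state chain with both rates equal to $1$ and a deterministic initial state. Its switches are counted by a standard Poisson process $\mathsf n$. With $\varpi\equiv1$, the jump term in \eqref{caseB} is $K(t)(\mathrm d\mathsf n(t)-\mathrm dt)$, where we write $K$ for $K^\varpi$. Let
\[
\cE_t=\cF^B_{(t-\delta_1)^+}\vee\cF^\alpha_{(t-\delta_2)^+},\qquad g=g_1(z)+g_2(k).
\]
Here $g_1,g_2$ are deterministic, regular and strictly concave, with $g_i\le g_i(0)=0$ and $\inf g_2'>-1$. One may take $g_1(s)=g_2(s)=\frac12(1-\sqrt{1+s^2})$. Such a generator expresses aversion to ambiguity about the drift and the switching rate. Let $J$ be defined by \eqref{caseB}. If $\delta_1=\delta_2$, Theorem \ref{main} applies.

\begin{thm}\label{delays}
Let $0\le\delta_1<\min(\delta_2,T)$. For every generator as above, there are data satisfying Assumptions \ref{as1} and \ref{as2} such that \eqref{prob} has no solution for any $x_0\in\R$ and any $\theta\in\cC$.
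\end{thm}

The proof uses Raiffa's observation \cite{Ra61} that a lottery hedges ambiguity. The controller can draw a lottery from $B$. She would like to draw it instantaneously, which is impossible.

\begin{proof}
By Remark \ref{theta0} we may assume $\theta^0=0$. Put $t_0=(T-\delta_2)^+$, fix $t_1\in(t_0,T-\delta_1)$, and let
\[
\zeta=1_{\{\mathsf n(t_1)=\mathsf n(t_0)\}}-e^{-(t_1-t_0)} .
\]
Let $R(s)$ be the value at $t_0$ of the solution with generator $g$ and terminal value $s\zeta$. This solution depends only on the increments of $\mathsf n$ after $t_0$, and has $Z=0$. Thus $R(s)=E\int_{t_0}^Tg_2(K)\dd t$ is deterministic and continuous, with $R(0)=0$ and $R(s)<0$ for $s\ne0$. It follows that
\[
\max_{|s|\le1}\big(2s^2-1+R(s)\big)=1-c_0\quad\text{for some }c_0>0 .
\]
Choose $\varrho>0$ with $t_1+\delta_1\le T-\varrho$ and $\pi^2\varrho/2<c_0$. Take $b=\sigma=\gamma=0$ and
\[
U=[-\pi,\pi],\quad\ell(u)=-\tfrac12u^2,\quad\beta=\varrho^{-1}1_{[T-\varrho,T]},\quad\varphi(x)=\cos2x+\zeta\cos x .
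\]
Then $X(T)=x_1+\bar u$, where $\bar u$ is the average of $u$ over $[T-\varrho,T]$ and $x_1$ is a constant determined by $x_0$ and $\theta$. For a probability measure $\mathsf q$ on $U$, put
\[
F(\mathsf q)=\int\Big(\cos2(x_1+a)-\frac{\varrho a^2}2\Big)\mathsf q(\mathrm da)+R\Big(\int\cos(x_1+a)\,\mathsf q(\mathrm da)\Big).
\]
For any control, $\hY(T)=c+\zeta s$, where $c=\cos2X(T)-\frac12\int_0^Tu^2\dd t$ and $s=\cos X(T)$. Write $\bar c=E[c]$ and $\bar s=E[s]$.

\emph{Step 1: $V(\theta)\ge F(\mathsf q)$ for all $\mathsf q$.} Let $u_j$ vanish up to $T-\varrho$. Afterwards let it equal a function of $B(t_1)-B(t_1-1/j)$ with law $\mathsf q$. This control is admissible. The means $\bar c,\bar s$ do not depend on $j$, and $\bar c+R(\bar s)=F(\mathsf q)$. The terminal value is bounded and $\cF_{t_1}$-measurable, so $\hY$ is constant after $t_1$. By \eqref{L2} and the Lipschitz property of $g$, the generator contributes $O(j^{-1/2})$ in $L^2$ on $[t_1-1/j,t_1]$. Hence
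\[
\hY(t_1-1/j)=\bar c+\bar s\,E[\zeta\,|\,\cF_{t_1-1/j}]+O(j^{-1/2})\quad\text{in }L^2 .
\]
The same holds for the solution with terminal value $\bar c+\zeta\bar s$, whose initial value is $F(\mathsf q)$. By \eqref{L2} on $[0,t_1-1/j]$, $J(\theta,u_j)\to F(\mathsf q)$.

In particular, let $\mathsf q$ give mass $\frac12$ to two points of $U$ at which $\cos(x_1+a)$ equals $1$ and $-1$. This shows that
\begin{equation}\label{lottery}
V(\theta)\ge1-\pi^2\varrho/2>1-c_0 .
\end{equation}

\emph{Step 2: the supremum is not attained.} Fix $u\in\cA$. For $t\ge t_0$, let $\mathcal H_t$ be generated by the increments of $\mathsf n$ on $[t_0,t]$. The variables $c$, $s$ and $\hY(t_0)$ are measurable with respect to $\cF^B_T\vee\cF^\alpha_{t_0}$, which is independent of $\mathcal H_T$. Condition the backward equation on $\mathcal H_T$. We find that $\bar Y(t)=E[\hY(t)|\mathcal H_t]$ solves an equation on $[t_0,T]$ with terminal value $\bar c+\zeta\bar s$. Its jump integrand $\bar K$ is the $\mathcal H$-predictable projection of $K$, and its generator is $g_2(\bar K)-\chi$, where
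\[
\chi(t)=g_2(\bar K(t))-E\big[g_1(Z(t))+g_2(K(t))\,\big|\,\mathcal H_t\big]\ge0\quad\text{a.e.}
\]
by Jensen's inequality. Linearization gives $\bar Y(t_0)=\bar c+R(\bar s)-E\int_{t_0}^T\widetilde A\chi\dd t$ for a positive process $\widetilde A$. Let $\mathsf q$ be the law of $\bar u$. Since $g\le0$ and $\int_0^Tu^2\dd t\ge\varrho\bar u^2$,
\[
J(\theta,u)\le E[\hY(t_0)]=\bar Y(t_0)\le\bar c+R(\bar s)\le F(\mathsf q)\le V(\theta).
\]
Suppose that $u$ is optimal. Then $\chi=0$, so by strict concavity $Z=0$ and $K=\bar K$ on $[t_0,T]$. Hence $c-\hY(t_0)+\zeta s$ is $\mathcal H_T$-measurable. As $\zeta$ takes two values, independence forces $s=\bar s$ almost surely. But then $\bar c\le E[\cos2X(T)]=2\bar s^2-1$, and so $V(\theta)\le1-c_0$. This contradicts \eqref{lottery}.
\end{proof}

\subsection{Exceptional forcings}

The next example is built on Tsirelson's equation in discrete time \cite{Yor92}.

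\begin{thm}\label{tsi}
For every $R>0$ there is a scalar problem of type \textup{(A)}, satisfying Assumptions \ref{as1} and \ref{as2}, which has no optimal control at $\theta=0$ for any $|x_0|\le R$.
\end{thm}

\begin{proof}
Let $T=1$ and $t_j=2^{-j}$. For $j\ge1$ let $s_j$ be the sign of $B(t_j)-B(t_{j+1})$, and put $\zeta_j=s_js_{j+1}$. The variables $s_1,\zeta_1,\zeta_2,\dots$ are independent fair signs. Let $\cE_t$ be generated by the $\zeta_j$ with $t_j\le t$. Put $\beta=2^{-j}s_j$ on $[t_j,t_{j-1})$, with $\beta(0)=0$ and $\beta(1)=\beta(1-)$. Take $U=[-1,1]$, $\ell(u)=-u^2/18$, and a regular $\varphi$ with $\varphi(x)=x^2$ for $|x|\le R+1$. All other coefficients vanish.

The variable $\int_0^1\beta u\dd t$ is $s_1$ times an $\cE_1$-measurable variable, so it has mean zero. Thus
\[
J(0,u)=x_0^2+E\big[F(u\operatorname{sgn}\beta)\big],\qquad F(a)=\Big(\int_0^1|\beta|a\dd t\Big)^2-\frac1{18}\int_0^1a^2\dd t .
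\]
By weak compactness, the deterministic functional $F$ has a maximum $F^*$ over measurable $a:[0,1]\to U$, and $F^*\ge F(1)=1/18$. At any maximizer, $y=\int_0^1|\beta|a\dd t$ is nonzero. The first order condition says that $a$ is the projection of $18y|\beta|$ onto $U$. So $a$ is nonzero and of constant sign almost everywhere.

Fix a maximizer $a$. The control equal to $a\,s_js_i$ on $(t_j,t_{j-1}]$ for $j\le i$, and to zero on $[0,t_i]$, is admissible. Its value tends to $x_0^2+F^*$ as $i\to\infty$.

If $u$ were optimal, $u\operatorname{sgn}\beta$ would therefore maximize $F$ almost surely. The sign $\varsigma_j$ of $\int_{t_j}^{t_{j-1}}u\dd t$ would then satisfy $\varsigma_j=\zeta_j\varsigma_{j+1}$. It is also a function of $(\zeta_i)_{i\ge j}$. From $\varsigma_1=\zeta_1\cdots\zeta_{j+1}\varsigma_{j+2}$ we get $E[\varsigma_1|\zeta_1,\dots,\zeta_j]=0$ for all $j$. Letting $j\to\infty$ gives $\varsigma_1=0$, a contradiction.
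\end{proof}

\section{Applications}\label{app}

Assumptions \ref{as1} and \ref{as2} are in force throughout this section.

\begin{appli}[Partially observed control]
Consider the signal and the observation
\begin{align*}
\mathrm dX&=b(t,X,\alpha)\dd t+\beta(\alpha)(u\dd t+\mathrm d\theta^1)+\sigma(t,X,\alpha)\dd B^1+\int\gamma(t,X(t-),\alpha(t-),e)\,\tmu(\mathrm dt,\mathrm de),\\
\mathrm d\mathcal O&=h_0(t,X,\alpha)\dd t+\mathrm dW,
\end{align*}
where $W$ is a Brownian motion independent of the other noises. The reward is the expectation of $\varphi(X(T),\alpha(T))+\int_0^T\big(f(t,X,\alpha)+\ell(t,u)\big)\dd t$. A \emph{strict-sense} control is one that is predictable for the filtration of $\mathcal O$. As in \cite{FP82}, the problem is posed under a reference measure for which $\mathcal O$ is a Brownian motion.
\end{appli}

\begin{cor}
Let $h_0$, $f$ and $\varphi$ be bounded and regular. For Wiener-almost every $\theta^1$, and for a dense $G_\delta$ set of $\theta^1$, there is a unique optimal strict-sense control.
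\end{cor}

\begin{proof}
Take $B=(B^1,\mathcal O)$, $h=(0,h_0)$ and $\cE_t=\cF_t^{\mathcal O}$ in case (A). By Girsanov's theorem, the system has the stated dynamics under $\Lambda^{\xi^u}\dd P$. Apply Theorem \ref{main} and Remark \ref{theta0}.
\end{proof}

\begin{appli}[The equations of the maximum principle]
Consider case (B), or case (A) with $h\equiv0$. In the latter put $g=f$, so that $A\equiv1$. The Hamiltonian of \cite{MP} becomes
\[
H(t,u)=A\big(g+\ell(t,u)\big)+p\cdot(b+\beta u)+\operatorname{tr}(q^\top\sigma)+\int r\cdot\gamma\,\nu(t,\mathrm de),
\]
and the backward adjoint equation is
\begin{equation}\label{adjp}
\mathrm dp=-H_x\dd t+q\dd B+\int r\,\tmu(\mathrm dt,\mathrm de),\qquad p(T)=A(T)\varphi_x(X(T)).
\end{equation}
The forward and backward equations are coupled through the maximum condition
\begin{equation}\label{maxc}
E\big[H(t,v)-H(t,u(t))\,\big|\,\cE_t\big]\le0\quad\mathrm dt\otimes P\text{-a.e., for every }v\in U .
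\end{equation}
The next result needs no monotonicity, no nondegeneracy and no restriction on $T$.
\end{appli}

\begin{cor}\label{system}
For every $\theta\in\cG$, the system formed by \eqref{input}, \eqref{state}, \eqref{caseB}, \eqref{adjA}, \eqref{adjp} and \eqref{maxc} has an adapted solution on the given probability space, in which $u\in\cA$ is optimal.
\end{cor}

\begin{proof}
Let $u$ be optimal, let $u'\in\cA$, and put $\eta=\xi^{u'}-\xi^u$. For $s\in(0,1)$, the input of $u+s(u'-u)$ is $\xi^u+s\eta+(0,\int_0^\cdot\chi\dd t)$ with $0\le\chi\le Cs$. Lemma \ref{taylor} gives $s\cJ'_u\eta\le Cs^2$, so $\cJ'_u\eta\le0$. It\^o's formula for $p\cdot x^\eta$ turns \eqref{deriv} into
\[
\cJ'_u\eta=E\int_0^T\big(H(t,u'(t))-H(t,u(t))\big)\dd t .
\]
Let $u'=v$ on an arbitrary $\cE$-predictable set and $u'=u$ elsewhere. This gives \eqref{maxc} with $\cE_{t-}$ in place of $\cE_t$. Since $L^2(\cF_T)$ is separable, these $\sigma$-fields differ for at most countably many $t$.
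\end{proof}

\begin{appli}[Recursive utility maximization with delayed information]\label{portfolio}
An investor trades a stock at a bounded speed $u$ and suffers the running disutility $\frac\kappa2u^2$. Her position $X_1$ also receives a scheduled flow $\theta^1$. Together with her gains $X_2$, it satisfies
\[
\mathrm dX_1=u\dd t+\mathrm d\theta^1,\qquad
\mathrm dX_2=X_1\Big(b_0(\alpha(t))\dd t+\sigma_0(\alpha(t))\dd B+\int\gamma_0(\alpha(t-),e)\,\tmu(\mathrm dt,\mathrm de)\Big),
\]
where $|\gamma_0|\le\bar\gamma$. She knows $\cF_{(t-\delta)^+}$ and maximizes the recursive utility \eqref{caseB}. This is a version with trading frictions of the second problem in \cite[Section 5]{MP}. The terminal utility may be any regular function of $(X_1,X_2)$, for instance an S-shaped function of the gains. The generator may be any regular one satisfying \eqref{comp}. By Theorem \ref{main} and Corollary \ref{system}, for almost every $\theta$ she has a unique optimal strategy. It uses no randomization and satisfies \eqref{maxc}.
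\end{appli}

Finally, the optimal control is stable under a small additional delay.

\begin{cor}
In case \textup{(A)} or \textup{(B)}, let $\theta\in\cG$ and let $\widehat u$ be the optimal control. For $\delta>0$ let $u_\delta$ be $\delta$-optimal among the controls predictable for $(\cE_{(t-\delta)^+})$. Then $u_\delta\to\widehat u$ in $L^2(\mathrm dt\otimes P)$ as $\delta\to0$.
\end{cor}

\begin{proof}
The controls $\widehat u((t-\delta)^+)$ are admissible for the delayed filtration and converge to $\widehat u$ in $L^2$. By \eqref{lip}, $J(\theta,u_\delta)\to V(\theta)$. Since $u_\delta\in\cA$, the claim follows from the definition of $\cG$.
\end{proof}

\end{document}
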